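# The Price of Nonlinear Judge Bias in Active Preference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Large language model (LLM) judges supply cheap preference labels, but features such as length and formatting distort their verdicts. Nuisance-Adjusted Optimal Design (NAOD) corrects for this by assuming that the distortion is linear in $r$ known features. We ask what it costs to drop linearity when the comparisons may be redesigned, and we answer this question for symmetric convex pools. For a $d$-dimensional reward, protection against every polynomial distortion of degree $k$ multiplies the optimal policy risk by $\Theta(\min\{d,r,k\})$ in the worst case, although the nuisance dimension grows to $\binom{r+k}{k}$. For distortions with $s$ bounded derivatives, the worst-case minimax policy risk from $n\ge d$ judge labels is
$$\Theta\Big(\frac dn\min\big\{d,\,(n/d)^{1/(2s-1)}\big\}\Big),$$
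with no restriction on $r$. The upper bounds use queries that blend several diluted comparisons. The lower bounds use distortions that act as compressed-sensing decoders. As a consequence, a degree-$k$ polynomial decoder can improve on the best linear decoder by at most a factor $7\sqrt k$ on a symmetric convex set, and this order is sharp.

## 1 Introduction

Reward models for alignment are fitted to pairwise preferences (Christiano et al., 2017), which increasingly come from LLM judges with systematic biases (Zheng et al., 2023). Du et al. (2026) incorporate these biases into comparison selection. They write the judge's log odds as $X^\top\theta+W^\top a$, where $X\in\mathbb R^d$ carries the human reward and $W\in\mathbb R^r$ describes the judge's deviation. NAOD chooses the comparisons that are most informative about the policy once $a$ has been estimated.

Knowing which features sway a judge does not tell us how they do so. A preference for length may saturate, or may interact with formatting. The rank ablation of Du et al. shows the resulting dilemma. An inadequate representation raises their risk about forty-fold, whereas a saturated one discards all judge information.

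We therefore ask: *if the deviation is an unknown function $g(W)$, how much worse is the best design than NAOD is in the linear model?* Parameter counting suggests a severe loss, since polynomials of degree $k$ have $\binom{r+k}{k}$ coefficients and smooth functions suffer from the curse of dimensionality. We show that neither effect determines the answer when comparisons can be combined convexly.

Our contributions are the following.

- We determine the worst-case price of degree-$k$ deviations up to absolute constants, for all $d$, $r$ and $k$. It is $\min\{d,r,k\}$.
- We determine the finite-sample minimax rate under smooth deviations for all $n\ge d$. A two-round procedure attains it without estimating $g$, and the lower bound covers all adaptive procedures.
- We show that the gain comes from blending. If comparisons can only be diluted, the price of odd degree $k$ is $k^2$.

## 2 Related Work

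**Judge bias and robust design.** Dubois et al. (2024) control for length with a prescribed nonlinear term. Xu et al. (2026) restore identification in a linear bias model by rendering the same content in different styles. Du et al. (2026) analyze small errors in a learned representation, but optimize the design for the fitted linear model. Designing against omitted polynomial terms goes back to Box and Draper (1959). We bound the loss from removing all such terms, uniformly over pools.

**Partially linear models and derivative estimation.** Our judge follows a logistic version of the partially linear model (Robinson, 1988). With sampled covariates, related estimation and balancing problems deteriorate as the nuisance dimension grows (Robins et al., 2009; Cytrynbaum, 2026). Our designs borrow randomized differentiation kernels (Polyak and Tsybakov, 1990), simultaneous perturbation (Spall, 1992) and average derivatives (Härdle and Stoker, 1989). Differentiating at one point gives squared error of order $(d/n)^{(s-1)/s}$. We improve the exponent to the optimal $(2s-2)/(2s-1)$.

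**Linear and nonlinear recovery.** On a symmetric convex set, arbitrary decoders of $r$ linear measurements beat linear decoders by at most a factor $1+\sqrt r$ (see Creutzig and Wojtaszczyk, 2004). Kashin's (1977) subspaces attain this order. The case $k=\infty$ of our first theorem is the design counterpart of these facts, and the case $d=1$ is essentially Elfving's (1952) argument. For degree $k$, Bernstein's inequality along rays bounds the gain by $k$. Buchfink et al. (2023) bound the error below by a Kolmogorov width of order $\binom{r+k}{k}$, for general sets and encoders. To our knowledge, the sharp factor $\sqrt k$ is new.

## 3 Problem Setting

**Human and judge preferences.** We identify a comparison with its feature difference $v=(X,W)\in\mathbb R^{d+r}$. Let $\sigma(u)=(1+e^{-u})^{-1}$. A human prefers the first response with probability $\sigma(X^\top\theta)$, and the judge does so with probability
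$$q(v)=\sigma(\ell(v)),\qquad \ell(v)=X^\top\theta+g(W).$$
Labels are independent given the comparisons. Position bias is the constant term of $g$.

**Convex pools.** A *pool* is a compact convex set $K\subset\mathbb R^{d+r}$ with $K=-K$. Symmetry corresponds to exchanging the responses. Convexity idealizes long transcripts whose features are averages over turns. Concatenating transcripts blends their features, and padding both sides with identical turns dilutes them. Some richness assumption is necessary: on a finite archive with distinct values of $W$, an arbitrary $g$ absorbs the entire reward.

A *design* $\xi$ is a finitely supported distribution on $K$. Let $R=X-BW$ be the residual of the least-squares regression of $X$ on $W$ under $\xi$. Then
$$\Sigma(\xi):=\mathbb E_\xi[RR^\top]=\mathbb E_\xi[RX^\top],\qquad \mathbb E_\xi[RW^\top]=0.\tag{1}$$

**Performance metric.** For prompts $x$, responses $y$ and reward features $\phi$, the optimal KL-regularized value is
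$$F(\theta)=\tau\,\mathbb E_x\log\sum_y\pi_{\rm ref}(y\mid x)\,e^{\phi(x,y)^\top\theta/\tau}.$$
The regret of the policy induced by $\hat\theta$ is $D_F(\theta,\hat\theta)=F(\theta)-F(\hat\theta)-\nabla F(\hat\theta)^\top(\theta-\hat\theta)$.

**Effective information.** Fix a center $\gamma_0=(\theta_0,a_0)$ of the linear model, and put $t(v)=\sigma'(v^\top\gamma_0)$. Let $\mathcal G_k$ be the polynomials on $\mathbb R^r$ of degree at most $k$, and let $\mathcal G_\infty$ contain all functions. Define the symmetric matrix $S_k(\xi)$ by
$$\eta^\top S_k(\xi)\eta=\min_{g\in\mathcal G_k}\mathbb E_\xi\big[t(v)\{\eta^\top X-g(W)\}^2\big].\tag{2}$$
Let $\kappa H_c\succ0$ be the information from trusted human labels per judge label, and let $G_0=\nabla^2F(\theta_0)\neq0$. Set
$$\Phi_k(\xi)=\tfrac12\operatorname{tr}\big[G_0\{\kappa H_c+S_k(\xi)\}^{-1}\big].$$
Define $S_{\rm lin}$ and $\Phi_{\rm lin}$ in the same way using only $g(W)=W^\top a$.

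Thus $\Phi_{\rm lin}$ is the NAOD criterion. The criterion $\Phi_k$ is the local minimax risk constant of Du et al. (2026, Theorem 4.1) when the representation is a basis of $\mathcal G_k$ restricted to the support of $\xi$. The *price of nonlinearity* is
$$\Pi(d,r,k)=\sup_{K,\gamma_0,G_0,\kappa H_c}\ \frac{\inf_\xi\Phi_k(\xi)}{\inf_\xi\Phi_{\rm lin}(\xi)}.$$

## 4 Design under Polynomial Deviations

### 4.1 The Sharp Price

**Theorem 4.1 (Price of nonlinearity).** *Let $d,r\ge1$ and $1\le k\le\infty$.*

*(a) For every pool, center and design $\xi$, there is a design $\xi'$ with*
$$S_k(\xi')\succeq\frac{S_{\rm lin}(\xi)}{\min\{d,\ r+1,\ 77k\}}.$$
*If $\gamma_0=0$, the constant $77$ can be replaced by $48$.*

*(b) For an absolute constant $c>0$,*
$$c\min\{d,r,k\}\le\Pi(d,r,k)\le\min\{d,\ r+1,\ 77k\}.$$

Part (a) is a matrix inequality, so the same conversion serves every policy weighting and every trusted sample. With one deviation feature, such as length, protection against all functional forms costs at most a factor two. If the true deviation differs from $W^\top a_0$ by at most $b$ on the pool, the weights in (2) change by at most a factor $e^b$, and so does $S_k$. Appendix B contains the proofs for this section.

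### 4.2 Matching, Dilution and Blending

The bounds $d$ and $r+1$ come from *matching*. We combine comparisons so that their deviation features cancel, and query only comparisons with $W=0$.

For the dependence on $k$, a first attempt is *dilution*. A bounded polynomial of degree $k$ is nearly linear at scale $1/k$, so one can shrink each comparison by about that factor. This has a quadratic cost.

**Proposition 4.2 (Dilution alone).** *Let $\gamma_0=0$ and let $k$ be odd. Replace convexity by the weaker assumption that $\lambda K\subset K$ for $|\lambda|\le1$. Then every $\xi$ admits a design $\xi'$ with $S_k(\xi')\succeq S_{\rm lin}(\xi)/k^2$. The factor $k^2$ cannot be reduced, even for $d=1$ and $r=2$.*

A diluted comparison uses only about a fraction $1/k$ of a query. *Blending* fills the remainder with other independent diluted comparisons, so that one label carries information about all of them. The additional comparisons move the point at which $g$ is linearized. This causes no bias, because the residual in (1) is orthogonal to every linear function of $W$. Each query in our construction blends at most $\lceil k/2\rceil$ comparisons from the original design.

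### 4.3 Polynomial Decoders

By (2), information is lost when a function of $W$ reconstructs $X$. Define the best reconstruction errors
$$e_k=\inf_{p\in\mathcal G_k^d}\sup_{v\in K}\|X-p(W)\|_2,\qquad e_{\rm lin}=\inf_B\sup_{v\in K}\|X-BW\|_2 .$$

**Corollary 4.3 (Gain from polynomial decoding).** *Every pool satisfies $e_{\rm lin}\le7\sqrt k\,e_k$. For every finite $k$, some pool satisfies $e_{\rm lin}\ge c\sqrt k\,e_k>0$, where $c>0$ is absolute.*

## 5 Design under Smooth Deviations

The criterion $\Phi_k$ is asymptotic, and fitting a high-degree polynomial may require a very large sample. We now give a finite-sample result that requires no such fit.

### 5.1 Finite-Sample Minimax Risk

Fix an integer $s\ge1$ and $A>0$. Let $\mathcal H_s(A)$ consist of the pairs $(\theta,g)$ with $g\in C^s(\mathbb R^r)$ and
$$|\partial_u^j\ell(v)|\le A\qquad\text{for all }u,v\in K\text{ and }0\le j\le s,$$
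where $\partial_u$ is the derivative in direction $u$. For linear $g$, this is the usual assumption of bounded log odds.

We say that $K$ *covers* $F$ if some design has $\Sigma(\xi)\succ0$ and $\nabla^2F\preceq\Sigma(\xi)$ everywhere. This fixes the scale of the loss so that the parametric rate is $d/n$. If instead $\nabla^2F\preceq\Lambda\Sigma(\xi)$, our upper bound is multiplied by $\Lambda$. Define
$$\mathfrak R_s(n,d)=\sup_{r,\ K\text{ covering }F}\ \inf_{\hat\theta}\ \sup_{(\theta,g)\in\mathcal H_s(A)}\mathbb E\,D_F(\theta,\hat\theta).$$
The infimum is over all adaptive procedures that use $n$ judge labels.

**Theorem 5.1 (Minimax policy risk under smooth deviations).** *For all $n\ge d\ge1$,*
$$\mathfrak R_s(n,d)\asymp\frac dn\min\Big\{d,\ \Big(\frac nd\Big)^{1/(2s-1)}\Big\},$$
*with constants depending only on $s$ and $A$. The upper bound uses at most two rounds of queries. The lower bound holds on a single pool with $r=d$.*

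With two bounded derivatives, a small regret $\varepsilon$ therefore takes $\Theta(\min\{d\varepsilon^{-3/2},d^2\varepsilon^{-1}\})$ labels. With one bounded derivative it takes $\Theta(d^2/\varepsilon)$, so matching is then optimal. Appendix C contains the proof.

### 5.2 A Two-Round Procedure

Let $s\ge2$, let $\xi$ be a covering design, and write $\Sigma=\Sigma(\xi)$ and $\|u\|_\Sigma^2=u^\top\Sigma u$. Set $m=\lceil(n/d)^{1/(2s-1)}\rceil$. Let $(h,\varphi)$ be the random differentiation rule of Lemma A.2 for degree $s-1$.

1. **Direction.** For each of $\lfloor n/2\rfloor$ queries, independently draw $v_1,\dots,v_m\sim\xi$ and $m$ copies $(h_j,\varphi_j)$. Query $V=m^{-1}\sum_jh_jv_j$ and receive $Y$. Record $Y\,\Sigma^{-1}\sum_j\varphi_jR_j$, where $R_j$ is the residual of $v_j$. Let $\hat\beta$ be the average record.
2. **Length.** Choose $u$ with $\|u\|_\Sigma=1$ and $\hat\beta\in\mathbb Ru$. Query each of the matched comparisons $\pm(\Sigma u,0)$ a total of $\lfloor n/4\rfloor$ times. Clip their empirical log odds to $[-A,A]$, and let $\hat c$ be half the difference. Return $\hat\theta=\hat c\,u$.

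This attains the rate when $n\le d^{2s}$. For larger $n$, matching alone attains it.

## 6 Conclusion

On convex pools, the cost of an unknown functional form for judge bias is much smaller than its parameter count suggests. We determined this cost up to constants for polynomial and smooth deviations. The results are worst-case statements, and they assume that $W$ contains every feature responsible for the deviation. Two questions remain open: the sharp smooth rate when $r\ll d$, and how much of the gain survives when a fixed archive only approximates a convex pool.

**Reproducibility statement.** This paper reports no experiments. The appendices give complete proofs and state the external results they use.

## References

- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- R. P. Boas. *Entire Functions*. Academic Press, 1954.
- G. E. P. Box and N. R. Draper. A basis for the selection of a response surface design. *JASA*, 1959.
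- P. Buchfink, S. Glas and B. Haasdonk. Approximation bounds for model reduction on polynomially mapped manifolds. arXiv:2312.00724, 2023.
- P. Christiano et al. Deep reinforcement learning from human preferences. *NeurIPS*, 2017.
- J. Creutzig and P. Wojtaszczyk. Linear vs. nonlinear algorithms for linear problems. *J. Complexity*, 2004.
- M. Cytrynbaum. The limits of experimental design: Covariate balance beyond low dimension. arXiv:2608.18057, 2026.
- M. Dereziński and M. K. Warmuth. Reverse iterative volume sampling for linear regression. *JMLR*, 2018.
- Z. Du, H. Zhang, H. Zhu and B. Zhang. Optimal design for active preference learning with biased LLM judges. arXiv:2609.38860, 2026.
- Y. Dubois et al. Length-controlled AlpacaEval: A simple way to debias automatic evaluators. arXiv:2404.04475, 2024.
- G. Elfving. Optimum allocation in linear regression theory. *Ann. Math. Statist.*, 1952.
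- R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- W. Härdle and T. M. Stoker. Investigating smooth multiple regression by the method of average derivatives. *JASA*, 1989.
- B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR*, 1977.
- Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.
- B. T. Polyak and A. B. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. *Probl. Inf. Transm.*, 1990.
- M. Riesz. Eine trigonometrische Interpolationsformel und einige Ungleichungen für Polynome. *Jahresber. DMV*, 1914.
- J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart. Semiparametric minimax rates. *Electron. J. Stat.*, 2009.
- P. M. Robinson. Root-N-consistent semiparametric regression. *Econometrica*, 1988.
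- J. C. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Automat. Control*, 1992.
- J. Xu, D. Zeng, J. Paisley and Q. Zhao. When can you debias an LLM judge? Identifiability limits, a test, and designs for top-$k$ ranking. arXiv:2607.02104, 2026.
- L. Zheng et al. Judging LLM-as-a-judge with MT-Bench and Chatbot Arena. *NeurIPS*, 2023.

# Appendix

## A Technical Foundations

The positive constants $c$ and $C$ may change between lines. They are absolute in Appendices A and B, and may depend on $(s,A)$ in Appendix C.

### A.1 Instruments

**Lemma A.1.** *Let $S\succeq0$ and $L>0$. Let $V=(X,W)\in K$ and $\psi\in\mathbb R^d$ be finitely valued random vectors such that*
$$\mathbb E[\psi g(W)]=0\ \text{ for all }g\in\mathcal G_k,\qquad\mathbb E[\psi X^\top]=S,\qquad\mathbb E[\psi\psi^\top/t(V)]\preceq LS.$$
*Then the law $\xi'$ of $V$ satisfies $S_k(\xi')\succeq S/L$.*

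*Proof.* For any $\eta$ and any $g\in\mathcal G_k$, we have $\eta^\top S\eta=\mathbb E[\eta^\top\psi\,\{\eta^\top X-g(W)\}]$. By Cauchy–Schwarz,
$$(\eta^\top S\eta)^2\le L\,\eta^\top S\eta\cdot\mathbb E[t(V)\{\eta^\top X-g(W)\}^2].$$
Minimize over $g$. ∎

### A.2 A Random Differentiation Rule

**Lemma A.2.** *For every integer $k\ge1$, there is a finitely valued random pair $(h,\varphi)$, with the same law as $(-h,-\varphi)$, such that*
$$\frac1{2k}\le|h|\le\frac12,\qquad\mathbb E|h|\cdot\mathbb E\varphi^2\le6k,\qquad\mathbb E[\varphi\,p(h)]=p'(0)$$
*for every univariate polynomial $p$ of degree at most $k$.*

*Proof.* Put $\omega_j=(2j-1)\pi/(2k)$. The formula of Riesz (1914) states that every trigonometric polynomial $T$ of degree at most $k$ satisfies
$$T'(0)=\frac1{4k}\sum_{j=1}^{2k}\frac{(-1)^{j+1}}{\sin^2(\omega_j/2)}T(\omega_j).$$
Apply it to $T(\omega)=p(\frac12\sin\omega)$, and pair $j$ with $2k+1-j$. This gives
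$$p'(0)=\sum_{j=1}^kb_j\frac{p(x_j)-p(-x_j)}2,\qquad x_j=\frac{\sin\omega_j}2,\qquad b_j=\frac{(-1)^{j+1}}{k\sin^2(\omega_j/2)}.\tag{3}$$
Here $1/(2k)\le x_j\le1/2$. Taking $T(\omega)=\sin k\omega$ shows that $\sum_{j\le k}|b_j|=2k$.

For $0<y<\pi/2$,
$$\cos y\le1-y^2/2+y^4/24\le(1-y^2/6)^3\le(\sin y/y)^3.$$
With $y=\omega_j/2$, this yields $|b_j|\sqrt{x_j}=k^{-1}(\cos y/\sin^3y)^{1/2}\le k^{-1}y^{-3/2}$. Since $\sum_{j\ge1}(2j-1)^{-3/2}<1.7$,
$$\Big(\sum_j|b_j|\sqrt{x_j}\Big)^2\le(4/\pi)^3(1.7)^2k\le6k.$$
Draw $j$ with probability $\pi_j\propto|b_j|/\sqrt{x_j}$, and draw an independent uniform sign $\epsilon$. Set $(h,\varphi)=\epsilon(x_j,b_j/\pi_j)$. Then (3) is the required identity, and $\mathbb E|h|\,\mathbb E\varphi^2=(\sum_j|b_j|\sqrt{x_j})^2$. ∎

### A.3 The Kashin Pool

Kashin's theorem (Kashin, 1977; Ball, 1997, Lecture 4) provides, for every $N$, an orthogonal $N\times N$ matrix $U$ such that
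$$\|x\|_2\le CN^{-1/2}(\|x\|_1+\|U^\top x\|_1)\qquad\text{for all }x\in\mathbb R^N.$$
For $z=(z^{(1)},z^{(2)})\in\mathbb R^{2N}$, define
$$\mathsf Xz=z^{(1)},\qquad\mathsf Wz=z^{(1)}+Uz^{(2)},\qquad K_N=\{(\mathsf Xz,\mathsf Wz):\|z\|_1\le1\}.$$
We have $\|\mathsf W\|_{\rm op}=\sqrt2$ and $\|U^\top z^{(1)}\|_1\le\|z^{(2)}\|_1+\sqrt N\|\mathsf Wz\|_2$. Therefore
$$\|\mathsf Xz\|_2\le C\big(N^{-1/2}\|z\|_1+\|\mathsf Wz\|_2\big)\qquad\text{for all }z\in\mathbb R^{2N}.\tag{4}$$
Let $\xi_N$ be the design obtained by drawing $z$ uniformly from the $2N$ coordinate vectors. Under it, $\mathbb E[XX^\top]=\mathbb E[XW^\top]=I/(2N)$ and $\mathbb E[WW^\top]=I/N$. Hence
$$\Sigma(\xi_N)=I/(4N).\tag{5}$$

## B Theory for Polynomial Deviations

Write $S=S_{\rm lin}(\xi)$. Theorem 4.1(a) is trivial if $S=0$, so assume otherwise.

### B.1 Matching: The Bounds $d$ and $r+1$

**Lemma B.1.** *If $v_i\in K$ and $\sum_i|\alpha_i|\le1$, then $\sum_i\alpha_i\sqrt{t(v_i)}\,v_i=\sqrt{t(v)}\,v$ for some $v\in K$.*

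*Proof.* Since $t$ is even and $K=-K$, we may assume that the $\alpha_i$ are nonnegative and not all zero. Put
$$\mu=\sum_i\alpha_i\sqrt{t(v_i)},\qquad \bar v=\mu^{-1}\sum_i\alpha_i\sqrt{t(v_i)}\,v_i\in K.$$
The function $t(v)^{-1/2}=2\cosh(v^\top\gamma_0/2)$ is convex. Thus $t(\bar v)^{-1/2}\le\sum_i\alpha_i/\mu\le1/\mu$, that is, $\mu\le\sqrt{t(\bar v)}$. By continuity, $\lambda\sqrt{t(\lambda\bar v)}=\mu$ for some $\lambda\in[0,1]$. Take $v=\lambda\bar v$. ∎

Let $\xi$ put mass $\xi_i>0$ on $v_i$. Let $\mathbf X$ and $\mathbf W$ have rows $\sqrt{\xi_it(v_i)}X_i^\top$ and $\sqrt{\xi_it(v_i)}W_i^\top$. If $P$ is the orthogonal projection onto $\ker\mathbf W^\top$, then $S=\mathbf X^\top P\mathbf X$.

For nonzero $b\in\ker\mathbf W^\top$, write $|b|_\xi=\sum_i\sqrt{\xi_i}|b_i|$. Lemma B.1, with $\alpha_i=\sqrt{\xi_i}b_i/|b|_\xi$, gives a comparison $v_b\in K$ such that
$$\sqrt{t(v_b)}\,v_b=(\mathbf X^\top b,0)/|b|_\xi.$$
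Suppose a finite family of such vectors satisfies $\sum_b\mathbf X^\top bb^\top\mathbf X=S$. Put $L=\sum_b|b|_\xi^2$, and let $\xi'$ give mass $|b|_\xi^2/(2L)$ to each of $\pm v_b$. This design is symmetric and has $W=0$, so $g=0$ is optimal in (2). Hence $S_k(\xi')=S/L$ for every $k\le\infty$. We use two families.

**First family.** Take an orthonormal basis of the range of $P\mathbf X$. It has at most $d$ elements, and each has $|b|_\xi\le1$ by Cauchy–Schwarz. Thus $L\le d$.

**Second family.** We use the Cauchy–Binet identity, as in volume sampling (Dereziński and Warmuth, 2018). Let the $\rho\le r$ columns of $Q$ be an orthonormal basis of the range of $\mathbf W$. For each set $T$ of $\rho+1$ rows, define $b_T$ by $b_T^\top y=\det([y\ \ Q]_T)$. This vector is supported on $T$ and lies in $\ker\mathbf W^\top$. Moreover,
$$\sum_T(b_T^\top y)^2=\det\big([y\ \ Q]^\top[y\ \ Q]\big)=\|Py\|_2^2,$$
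so $\sum_Tb_Tb_T^\top=P$. After discarding zero vectors, Cauchy–Schwarz gives
$$L\le(\rho+1)\sum_T\sum_i\xi_i(b_T)_i^2=(\rho+1)\sum_i\xi_iP_{ii}\le r+1.$$

### B.2 Blending: The Bound $77k$

**Removing the logistic weights.** Let $\xi^\circ$ be the image of $\xi$ under $v\mapsto2\sqrt{t(v)}\,v$. Since $t\le1/4$, it is a design on $K$, and $\Sigma(\xi^\circ)=4S$. Its support satisfies $|v^\top\gamma_0|\le\sqrt2$, because
$$\frac{|u|}{\cosh(u/2)}\le\frac{|u|}{1+u^2/8}\le\sqrt2 .$$

**The design.** Take $(h,\varphi)$ from Lemma A.2, and set $m=\lceil1/(4\mathbb E|h|)\rceil\le\lceil k/2\rceil$. Independently draw $m$ copies $(h_j,\varphi_j)$ and $v_1,\dots,v_m\sim\xi^\circ$. Let $R_j$ be the residual of $v_j$ under $\xi^\circ$, and define
$$E_j=\Big\{\sum_{l\ne j}|h_l|\le\tfrac12\Big\},\qquad\alpha=\mathbb P(E_j).$$
Since $(m-1)\mathbb E|h|\le1/4$, Markov's inequality gives $\alpha\ge1/2$. Set
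$$V=\mathbf 1\Big\{\sum_j|h_j|\le1\Big\}\sum_jh_jv_j\in K,\qquad\psi=\frac1{4m\alpha}\sum_j\mathbf 1_{E_j}\varphi_jR_j .$$

**Orthogonality.** On $E_1$ we have $V=V_-+h_1v_1$, where $V_-=\sum_{l>1}h_lv_l$. Both $E_1$ and $V_-$ are independent of $(h_1,\varphi_1,v_1)$. Let $f$ be a polynomial of degree at most $k$ on $\mathbb R^{d+r}$. By exchangeability, Lemma A.2 and (1),
$$\mathbb E[\psi f(V)]=\tfrac14\mathbb E[R_1v_1^\top]\,\mathbb E[\nabla f(V_-)\mid E_1]=S\,\mathbb E[\nabla_Xf(V_-)\mid E_1].$$
This vanishes when $f$ depends only on $W$. Taking $f$ to be the coordinates of $X$ gives $\mathbb E[\psi X^\top]=S$.

**Variance.** Reversing the sign of one pair $(h_j,\varphi_j)$ preserves the joint law and every event $E_l$. The cross terms in $\mathbb E[\psi\psi^\top]$ therefore vanish, and
$$\mathbb E[\psi\psi^\top]=\frac{\mathbb E\varphi^2}{4m\alpha}S\preceq2\,\mathbb E|h|\,\mathbb E\varphi^2\,S\preceq12kS.$$
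Finally, $|V^\top\gamma_0|\le\sqrt2$ gives $1/t(V)\le2+2\cosh\sqrt2<6.4$. If $\gamma_0=0$, then $1/t=4$. Lemma A.1 applies with $L=77k$ and $L=48k$, respectively.

This completes Theorem 4.1(a). The upper bound in part (b) follows from $\kappa H_c+S/L\succeq(\kappa H_c+S)/L$ for $L\ge1$.

### B.3 The Lower Bound

**Lemma B.2.** *There is a polynomial map $p$ of degree below $6N$ such that $\|X-p(W)\|_2^2\le C/N$ on $K_N$.*

*Proof.* For $w\in\mathbb R^N$, let $z(w)$ be the point of least Euclidean norm among the minimizers of $\|\mathsf Wz-w\|_2$ over $\|z\|_1\le1$. Put $\Delta(w)=\mathsf Xz(w)$, so that $\|\Delta(w)\|_2\le1$. If $\|z\|_1\le1$ and $w=\mathsf Wz+e$, then $\|\mathsf W(z-z(w))\|_2\le2\|e\|_2$. By (4),
$$\|\mathsf Xz-\Delta(\mathsf Wz+e)\|_2\le C(N^{-1/2}+\|e\|_2).$$

Let $Z\in\mathbb R^{2N}$ have independent coordinates with density $\varrho(x)\propto x^{-4}\sin^4(Nx/4)$. By scaling, $\mathbb E\|Z\|_2^2=C/N$. Define
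$$f(z)=\mathbb E\,\Delta(\mathsf Wz+\mathsf WZ)=\int\Delta(\mathsf Wy)\prod_i\varrho(y_i-z_i)\,dy .$$
This function depends only on $\mathsf Wz$, and $\|\mathsf Xz-f(z)\|_2\le CN^{-1/2}$ whenever $\|z\|_1\le1$.

Bernstein's inequality states that an integrable entire function $\varrho$ of exponential type $N$ satisfies $\|\varrho^{(j)}\|_{L^1}\le N^j\|\varrho\|_{L^1}$ (Boas, 1954, Chapter 11). Hence every partial derivative of $f$ of order $j$ has Euclidean norm at most $N^j$. It follows that $\|\partial_z^jf\|_2\le N^j$ everywhere when $\|z\|_1\le1$.

On the $\ell_1$ ball, the Taylor polynomial of $f$ at zero of degree $6N-1$ therefore has error at most
$$N^{6N}/(6N)!\le(e/6)^{6N}\le N^{-1/2}.$$
Like $f$, this polynomial depends only on $\mathsf Wz$. ∎

*Proof of the lower bound in Theorem 4.1(b).* Since $\Pi\ge1$, we may assume $k\ge6$. Put $N=\min\{d,r,\lfloor k/6\rfloor\}$. Use $K_N$, padded with zero coordinates, with $\gamma_0=0$ and $\kappa H_c=N^{-2}I$. Let $G_0$ be the identity on the $N$ active reward coordinates and zero elsewhere. Up to scale, this is the curvature of the policy value in Appendix C.3.

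All matrices below are restricted to the active coordinates. By (5), $S_{\rm lin}(\xi_N)=I/(16N)$, so $\Phi_{\rm lin}(\xi_N)\le8N^2$. By Lemma B.2 and (2), every design has $\operatorname{tr}S_k(\xi)\le C/N$. Thus
$$\Phi_k(\xi)\ge\frac{N^2}{2\operatorname{tr}\{\kappa H_c+S_k(\xi)\}}\ge cN^3 .$$
The ratio is at least $cN$. ∎

### B.4 Dilution and Decoding

*Proof of Proposition 4.2.* In (3), draw $j$ with probability $|b_j|/(2k)$, and draw a uniform sign $\epsilon$. Set $h=2\epsilon x_j$ and $\varphi=\epsilon k\operatorname{sign}(b_j)$. Then $|h|\le1$ and $\mathbb E[\varphi p(h)]=p'(0)$ for $\deg p\le k$. Independently draw $v\sim\xi$, and put $V=hv$ and $\psi=\varphi R/4$. Since $\Sigma(\xi)=4S$ and $t=1/4$, the hypotheses of Lemma A.1 hold with $L=k^2$. That lemma does not use convexity.

For sharpness, identify $\mathbb R^2$ with $\mathbb C$ and take
$$K=\{(\lambda,\lambda\zeta):-1\le\lambda\le1,\ \zeta^3=1\}.$$
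The uniform design on the three points with $\lambda=1$ has $S_{\rm lin}=1/4$. On $K$, we have $\lambda^j=\operatorname{Re}(W^3)|W|^{j-3}$ for odd $j\ge3$. The Chebyshev polynomial $T_k$ is odd, so $T_k(\lambda)/T_k'(0)=X-g(W)$ for some $g\in\mathcal G_k$. Since $|T_k|\le1$ and $|T_k'(0)|=k$, every design has $S_k\le1/(4k^2)$. ∎

*Proof of Corollary 4.3.* Take $\gamma_0=0$. The quantity $\mathbb E_\xi\|X-BW\|_2^2$ is convex in $B$ and linear in $\mathbb E_\xi[vv^\top]$, which ranges over a compact convex set. The minimax theorem gives $e_{\rm lin}^2=4\max_\xi\operatorname{tr}S_{\rm lin}(\xi)$. Every design satisfies $4\operatorname{tr}S_k\le e_k^2$. Theorem 4.1(a) therefore gives $e_{\rm lin}^2\le48k\,e_k^2$.

For $k\ge6$, take $K_N$ with $N=\lfloor k/6\rfloor$. Then $e_{\rm lin}^2\ge1/4$ by (5), and $e_k^2\le C/N$ by Lemma B.2. For $k<6$, use $e_{\rm lin}\ge e_k$ on $K_1$. In both cases $e_k>0$ by the first part. ∎

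## C Theory for Smooth Deviations

### C.1 Attainment

Coverage gives $D_F(\theta,\hat\theta)\le\frac12\|\hat\theta-\theta\|_\Sigma^2$. We bound this norm in three ways.

**No queries.** By the definition of the residual,
$$\|\theta\|_\Sigma^2=\min_a\mathbb E_\xi(X^\top\theta+W^\top a)^2\le\mathbb E_\xi\{\partial_v\ell(0)\}^2\le A^2.$$
Thus $\hat\theta=0$ has bounded risk. This settles $n<4d$, and it gives the second term of the minimum when $s=1$. From now on assume $n\ge4d$.

**Matching.** If $\|u\|_\Sigma=1$, then $\mathbb E_\xi|R^\top u|\le1$. Hence
$$(\Sigma u,0)=\mathbb E_\xi[(R^\top u)v]\in K.$$
The log odds at $\pm(\Sigma u,0)$ are $g(0)\pm u^\top\Sigma\theta$, and both lie in $[-A,A]$. The logit function is Lipschitz on $[\sigma(-A),\sigma(A)]$. With $n'$ labels at each point, half the difference of the clipped empirical log odds therefore satisfies
$$\mathbb E(\hat c-u^\top\Sigma\theta)^2\le C/n'.\tag{6}$$
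Apply this to each vector of a $\Sigma$-orthonormal basis, with $n'=\lfloor n/(2d)\rfloor$. The resulting estimator has risk at most $Cd^2/n$.

**Blending.** Let $s\ge2$, and consider the procedure of Section 5.2. Put $\psi=\sum_j\varphi_jR_j$ and $V_-=m^{-1}\sum_{j>1}h_jv_j$. By the chain rule, $|\partial_u^sq(v)|\le C$ for $u,v\in K$.

Expand $q(V_-+h_1v_1/m)$ to degree $s-1$ in $h_1$. The segment involved lies in $K$. Lemma A.2 and (1) give
$$\mathbb E[\psi Y]=m\,\mathbb E[R_1\varphi_1q(V)]=\mathbb E\big[R_1\{v_1^\top\nabla q(V_-)+\zeta\}\big]=\bar t\,\Sigma\theta+\mathbb E[R_1\zeta],$$
where $|\zeta|\le Cm^{1-s}$ and $\bar t=\mathbb E\,\sigma'(\ell(V_-))\ge\sigma'(A)$.

Cauchy–Schwarz gives $\|\Sigma^{-1}\mathbb E[R_1\zeta]\|_\Sigma^2\le\mathbb E\zeta^2$. Since $\mathbb E\varphi=0$, we also have $\mathbb E[\psi^\top\Sigma^{-1}\psi]=md\,\mathbb E\varphi^2$. Consequently,
$$\mathbb E\|\hat\beta-\bar t\theta\|_\Sigma^2\le C\big(md/n+m^{2-2s}\big).$$
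The line $\mathbb Ru$ contains $\hat\beta/\bar t$. By Pythagoras,
$$\|\hat cu-\theta\|_\Sigma^2\le(\hat c-u^\top\Sigma\theta)^2+\|\hat\beta/\bar t-\theta\|_\Sigma^2 .$$
Apply (6) conditionally on the first round. The chosen $m$ gives risk at most $C(d/n)^{(2s-2)/(2s-1)}$. Using the best of the three procedures proves the upper bound.

### C.2 A Least Favorable Family

We work on $K_N$ with $N=d$. We construct a deviation that cancels most of any change in the reward. It is a smoothed $\ell_1$-minimization value, and a higher-order form of self-concordance (Nesterov and Nemirovskii, 1994) makes its smoothness independent of the dimension.

For $|a|\le1$, define
$$\chi_a(y)=\int_0^y\{\arctan(x+\tan a)-a\}\,dx .$$
Then $\chi_a(0)=\chi_a'(0)=0$ and $\chi_a''(y)=\{1+(y+\tan a)^2\}^{-1}\in(0,1]$. Uniformly in $a$,
$$c\min\{y^2,|y|\}\le\chi_a(y)\le3|y|,\qquad|\chi_a'(y)|\le\min\{|y|,3\}.\tag{7}$$
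We also have
$$\partial_a\chi_a(y)=\sec^2(a)\chi_a'(y)-y,\qquad|\chi_a^{(j)}|\le(j-1)!\,(\chi_a'')^{j/2}\quad(j\ge2).\tag{8}$$
The identity follows by differentiating under the integral. The inequality follows from Leibniz's rule applied to $(x-\mathrm i)^{-1}(x+\mathrm i)^{-1}$.

For $\vartheta\in[-1,1]^N$, put $\vartheta_i=0$ for $N<i\le2N$, and set
$$\Psi_\vartheta(y)=\sum_{i=1}^{2N}\chi_{\vartheta_i}(y_i),\qquad\Gamma_\vartheta(w)=\min\{\Psi_\vartheta(y):\mathsf Wy=w\}.$$
The function $\Psi_\vartheta$ is coercive and has positive definite Hessian. The minimizer is therefore unique, and it is smooth in $(\vartheta,w)$ by the implicit function theorem. For real numbers $1\le m\le N$ and $0<\lambda\le1$, take
$$\theta=\lambda\vartheta,\qquad g(W)=\frac\lambda m\Gamma_\vartheta(mW),$$
and let $\ell_\vartheta$ denote the resulting log odds.

**Lemma C.1 (Smoothness).** *For $u,v\in K_N$ and $0\le j\le s$, we have $|\partial_u^j\ell_\vartheta(v)|\le C\lambda m^{s-1}$.*

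*Proof.* Suppress $\vartheta$. If $\|z\|_1\le1$, then (7) gives
$$0\le\Gamma(m\mathsf Wz)\le\Psi(mz)\le3m.\tag{9}$$
Also $|X^\top\theta|\le\lambda$ on $K_N$. This settles $j=0$. For $j\ge1$, it suffices to show that the $j$th derivative of $x\mapsto\Gamma(w+x\mathsf Wz)$ is bounded by a constant $C_j$, for all $w$ and all $\|z\|_1\le1$.

Let $y=y(x)$ be the minimizer at $w+x\mathsf Wz$, and define $\|e\|_y^2=D^2\Psi(y)[e,e]\le\|e\|_2^2$. By (8) and Hölder's inequality,
$$|D^p\Psi(y)[e_1,\dots,e_p]|\le(p-1)!\prod_{l=1}^p\|e_l\|_y\qquad(p\ge2).\tag{10}$$
Stationarity says that $D\Psi(y(x))[e]=0$ for all $e\in\ker\mathsf W$. The constraint gives $y'-z\in\ker\mathsf W$, and $y^{(j)}\in\ker\mathsf W$ for $j\ge2$.

Differentiating stationarity once shows that $y'$ is orthogonal to $\ker\mathsf W$ in the inner product $D^2\Psi(y)$. Hence $\|y'\|_y\le\|z\|_y\le1$.

Differentiating it $j\ge2$ times expresses $-D^2\Psi(y)[y^{(j)},e]$ as a sum of terms
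$$D^{p+1}\Psi(y)[y^{(j_1)},\dots,y^{(j_p)},e],\qquad p\ge2,\quad 1\le j_l<j.$$
The number of terms depends only on $j$. Taking $e=y^{(j)}$ and using (10), we obtain $\|y^{(j)}\|_y\le C_j$ by induction.

Finally,
$$\frac{d}{dx}\Gamma(w+x\mathsf Wz)=D\Psi(y)[y']=D\Psi(y)[z],$$
which has absolute value at most $3$ by (7). Its further derivatives are sums of terms $D^{p+1}\Psi(y)[y^{(j_1)},\dots,y^{(j_p)},z]$ with $p\ge1$. These are bounded by (10). ∎

**Lemma C.2 (Small information).** *For every $v\in K_N$, we have $\|\nabla_\vartheta\ell_\vartheta(v)\|_2^2\le C\lambda^2/m$.*

*Proof.* Write $v=(\mathsf Xz,\mathsf Wz)$ with $\|z\|_1\le1$, and let $y$ be the minimizer at $m\mathsf Wz$. The envelope theorem and (8) give
$$\nabla_\vartheta\ell_\vartheta(v)=\lambda\{\mathsf X(z-y/m)+b/m\},\qquad b_i=\sec^2(\vartheta_i)\chi_{\vartheta_i}'(y_i)\quad(i\le N).$$
By (7) and (9), $\sum_i\min\{y_i^2,|y_i|\}\le Cm$. In particular, $\|b\|_2^2\le Cm$.

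Split $y=y_{\rm small}+y_{\rm large}$ according to whether $|y_i|\le1$. Then $\|y_{\rm small}\|_2^2\le Cm$ and $\|y_{\rm large}\|_1\le Cm$. The vector $\tilde z=z-y_{\rm large}/m$ has $\|\tilde z\|_1\le C$ and $\mathsf W\tilde z=\mathsf Wy_{\rm small}/m$. By (4) and $m\le N$,
$$\|\mathsf X(z-y/m)\|_2\le\|\mathsf X\tilde z\|_2+\|y_{\rm small}\|_2/m\le Cm^{-1/2}.$$
Together with the bound on $b$, this proves the lemma. ∎

### C.3 The Minimax Lower Bound

**The policy.** Take $N$ equally likely prompts, where prompt $i$ has two responses whose features are $0$ and the $i$th coordinate vector. With a uniform reference policy and $\tau=1$,
$$F(\theta)=\frac1N\sum_i\log\frac{1+e^{\theta_i}}2,\qquad D_F(\theta,\hat\theta)=\frac1N\sum_i\int_{\theta_i}^{\hat\theta_i}(x-\theta_i)\sigma'(x)\,dx .$$
We have $\nabla^2F\preceq I/(4N)$, so $K_N$ covers $F$ by (5). Since $\|\theta\|_\infty\le1$, clipping $\hat\theta$ to $[-1,1]^N$ cannot increase the loss. After clipping, $D_F(\theta,\hat\theta)\ge c\|\hat\theta-\theta\|_2^2/N$.

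**The parameters.** Choose
$$m=\min\{N,(n/N)^{1/(2s-1)}\},\qquad\lambda=c_0m^{1-s}.$$
By Lemma C.1, a sufficiently small $c_0=c_0(s,A)\le1$ places the whole family in $\mathcal H_s(A)$.

**The information bound.** Fix an adaptive procedure and condition on its internal randomness. Its score is
$$\sum_{i=1}^n\{Y_i-q(v_i)\}\nabla_\vartheta\ell_\vartheta(v_i),$$
a sum of martingale differences. By Lemma C.2, its Fisher information satisfies $\operatorname{tr}\mathcal I(\vartheta)\le Cn\lambda^2/m$.

Give the coordinates of $\vartheta$ independent priors with density $\cos^2(\pi\vartheta_i/2)$ on $[-1,1]$. Each prior has Fisher information $\pi^2$. The multivariate van Trees inequality (Gill and Levit, 1995) states that every estimator satisfies
$$\mathbb E\|\hat\vartheta-\vartheta\|_2^2\ge\frac{N^2}{\pi^2N+\mathbb E\operatorname{tr}\mathcal I(\vartheta)},$$
where the expectations include the prior. Apply it to $\hat\vartheta=\hat\theta/\lambda$. Since $N\lambda^{-2}=c_0^{-2}Nm^{2s-2}\le c_0^{-2}n/m$,
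$$\mathbb E\,D_F(\theta,\hat\theta)\ge\frac{cN}{N\lambda^{-2}+n/m}\ge\frac{cNm}{n}=c\,\frac dn\min\Big\{d,\Big(\frac nd\Big)^{1/(2s-1)}\Big\}.$$
The maximal risk is at least this Bayes risk, which completes the proof of Theorem 5.1. ∎
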